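\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\JR}{\mathbf{J}\mathbf{R}_{\delta}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathcal{G}_{\delta}}
\newcommand{\hg}{\nabla\tilde{\varphi}_{\delta}}
\newcommand{\Mp}{M_{\varphi 2}}

\title{\LARGE \bf The Bi-ZOL Guarantee for Incentive-Based Load Curtailment:\\ A Short Proof by a Pointwise Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel Zeroth-Order Learning (Bi-ZOL) sets load curtailment incentives from observed user responses. Jiang, D\"orfler, and Bolognani bound its average expected Frank-Wolfe gap by a descent argument supported by five lemmas. We prove their inequality, with the same hypotheses and constants, from the triangle and Cauchy--Schwarz inequalities. The key fact is that a zero incentive produces no curtailment. It implies that the gap at every admissible incentive is at most $1/(3N)$ times the noise term of their bound, where $N$ is the number of nodes. The inequality therefore holds for any feasible sequence. A separate example shows that our bound is tight up to an absolute constant along the Bi-ZOL iterates, for every $N\ge2$.
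\end{abstract}

\section{Introduction}

A System Operator (SO) that is short of generation can pay end-users to consume less. Choosing the payments is difficult, because the users' costs are private and their responses have kinks wherever a device saturates. Feedback methods deal with the missing information by adjusting incentives according to measured responses \cite{Lechowicz}.

Jiang, D\"orfler, and Bolognani \cite{JDB} model this task as a bilevel program. Their algorithm, Bi-ZOL, estimates the sensitivity of the response from two probes and then takes a Frank-Wolfe (FW) step. Their main result \cite[Theorem~1]{JDB} bounds the average expected FW gap by four terms. The last one, $C_{\mathrm{noise}}D$, is independent of the horizon, the stepsize, and the smoothing radius.

Bounds on the FW gap are usually obtained by summing a descent inequality. Smooth stochastic problems are treated this way in \cite{Reddi}, and the gap is extended to nonsmooth problems in \cite{Liu}. The proof in \cite{JDB} takes this route. It introduces an ancillary objective, shows that its gradient is Lipschitz, bounds the distance from that gradient to the approximate hypergradient, and controls the first two moments of the estimator. It imports from \cite{Lin} a smoothness estimate and a second-moment estimate, the latter resting on concentration of measure. A later analysis for general Lipschitz responses \cite{JB} is also based on a descent inequality.

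For the theorem of \cite{JDB}, none of these steps is needed. The approximate hypergradient is a sum of two vectors, and in the notation of that theorem each has norm at most $L_R\Mp$. For the sensitivity term, this follows from estimates already present in \cite{JDB}. For the other term, which is the response itself, it follows because the response vanishes at the origin. The gap is thus at most $2L_R\Mp D$ everywhere, whereas $C_{\mathrm{noise}}D\ge 6NL_R\Mp D$. The individual estimates are elementary. Our contribution is the observation that they already imply the theorem.

Section~\ref{sec:problem} recalls the model and derives the properties of the response. Section~\ref{sec:solution} states the pointwise bound together with the original guarantee. Section~\ref{sec:example} gives the tightness example, which the main proof does not use. No result of \cite{JDB} or \cite{Lin} is assumed.

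\section{Problem: Incentive-Based Load Curtailment}
\label{sec:problem}

The model is that of \cite{JDB}. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

\subsection{SO's upper-level problem (leader)}

The SO announces incentives $\bl\in\Lambda\subset\mathbb{R}^N$ at $N$ nodes and obtains load reductions $\bR\in\mathbb{R}^N$. Let $c_0\coloneqq\one^\top\mathbf{P}^{\mathrm b}-P^{\mathrm{target}}$ be the total baseline load minus the target load. For a penalty $\rho>0$, the SO's cost is
\begin{equation*}
\varphi(\bl,\bR)\coloneqq\bl^\top\bR+\rho E^2,
\qquad E\coloneqq c_0-\one^\top\bR .
\end{equation*}

\begin{assumption}
\label{ass:set}
$\Lambda$ is a nonempty compact convex set, and any two of its points are at distance at most $D$.
\end{assumption}

We put $\Lambda_{\max}\coloneqq\max_{\bl\in\Lambda}\|\bl\|$.

\subsection{End-users' lower-level problem (followers)}

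Each user's problem separates over that user's devices, so we collect all devices at node $i$ in one finite set $\mathcal{D}_i$. Device $j\in\mathcal{D}_i$ has sensitivity $\alpha_j>0$ and capacity $C_j>0$, and it sheds the load
\begin{equation}
\label{eq:device}
r_j^\star(\lambda_i)\coloneqq\operatorname*{arg\,min}_{0\le r\le C_j}\Big(\frac{r^2}{2\alpha_j}-\lambda_i r\Big).
\end{equation}
The response $\bR(\bl)$ has components $R_i(\lambda_i)\coloneqq\sum_{j\in\mathcal{D}_i}r_j^\star(\lambda_i)$. Define
\begin{equation*}
L_R\coloneqq\max_i\sum_{j\in\mathcal{D}_i}\alpha_j,
\quad
R_{\max}\coloneqq\Big(\sum_{i=1}^N\Big(\sum_{j\in\mathcal{D}_i}C_j\Big)^2\Big)^{1/2}.
\end{equation*}

\begin{proposition}
\label{prop:response}
Each $R_i$ is continuous and piecewise affine, with finitely many pieces and slopes in $[0,L_R]$. For all $\bl\in\mathbb{R}^N$,
\begin{equation}
\label{eq:response}
\|\bR(\bl)\|\le L_R\|\bl\|,
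\qquad
\|\bR(\bl)\|\le R_{\max}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Completing the square in \eqref{eq:device} gives the closed form also found in \cite{JDB},
\begin{equation*}
r_j^\star(\lambda_i)=\min\{C_j,\max\{0,\alpha_j\lambda_i\}\}.
\end{equation*}
Summing over $j\in\mathcal{D}_i$ proves the first claim. It also shows that $R_i(0)=0$, whence $|R_i(\lambda_i)|\le L_R|\lambda_i|$, and that $|R_i(\lambda_i)|\le\sum_{j\in\mathcal{D}_i}C_j$. Squaring and summing over $i$ yields \eqref{eq:response}.
\end{IEEEproof}

\section{Solution: A Pointwise Bound on the Gap}
\label{sec:solution}

We recall the stationarity measure and the algorithm of \cite{JDB}, and then state the result.

\subsection{Stationarity Measure}

For $\delta>0$, let $\bR_\delta(\bl)\coloneqq\mathbb{E}[\bR(\bl+\delta\mathbf{u})]$, where $\mathbf{u}$ is uniform on the unit ball of $\mathbb{R}^N$. Its Jacobian is denoted by $\JR$. The partial gradients of $\varphi$ at $(\bl,\bR(\bl))$ are $\bR(\bl)$ and
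\begin{equation}
\label{eq:v}
\bv(\bl)\coloneqq\bl-2\rho\big(c_0-\one^\top\bR(\bl)\big)\one .
\end{equation}
The approximate hypergradient and its FW gap are
\begin{align}
\hg(\bl)&\coloneqq\bR(\bl)+\JR(\bl)^\top\bv(\bl),\label{eq:hyper}\\
\Gap(\bl)&\coloneqq\max_{\bz\in\Lambda}\,\langle\bz-\bl,-\hg(\bl)\rangle .\label{eq:gap}
\end{align}

\subsection{The Bi-ZOL Algorithm}

Fix $\bl_0\in\Lambda$ and $\gamma\in(0,1]$. Iteration $k$ draws a fresh direction $\bw$ uniformly from the unit sphere and computes
\begin{subequations}
\label{eq:alg}
\begin{align}
\widehat{\mathbf{J}}_k&=\frac{N}{2\delta}\big(\bR(\bl_k+\delta\bw)-\bR(\bl_k-\delta\bw)\big)\bw^\top,\\
\widehat{\mathbf{g}}_k&=\bR(\bl_k)+\widehat{\mathbf{J}}_k^\top\bv(\bl_k),\\
\bz_k&\in\operatorname*{arg\,max}_{\bz\in\Lambda}\,\langle\bz,-\widehat{\mathbf{g}}_k\rangle,\\
\bl_{k+1}&=(1-\gamma)\bl_k+\gamma\bz_k .\label{eq:update}
\end{align}
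\end{subequations}

\subsection{The Guarantee}

The constants of \cite[Theorem~1]{JDB} are as follows:
\begin{itemize}
\item $\Mp\coloneqq\Lambda_{\max}+2\rho\sqrt N\,(|c_0|+\sqrt N R_{\max})$;
\item $\Delta_0\coloneqq\bar\varphi_\delta(\bl_0)-\min_{\bl}\bar\varphi_\delta(\bl)$, where $\bar\varphi_\delta(\bl)\coloneqq\varphi(\bl,\bR_\delta(\bl))$;
\item $L_{\nabla\bar\varphi_\delta}\coloneqq L_R(2+2\rho NL_R)+cNL_R\Mp/\delta$, where $c$ is a positive constant whose value does not matter here;
\item $C_{\mathrm{bias}}\coloneqq(1+2\rho NL_R)L_R$;
\item $C_{\mathrm{noise}}\coloneqq4(2\pi)^{1/4}NL_R\Mp$.
\end{itemize}

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:set} hold and let $\delta>0$. Every $\bl\in\Lambda$ satisfies
\begin{equation}
\label{eq:pointwise}
\Gap(\bl)\le2L_R\Mp D\le\frac{C_{\mathrm{noise}}D}{3N}.
\end{equation}
In particular, for all $\gamma\in(0,1]$ and $T\ge1$, the iterates \eqref{eq:alg} satisfy
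\begin{equation}
\label{eq:original}
\begin{split}
\frac1T\sum_{k=0}^{T-1}\mathbb{E}[\Gap(\bl_k)]
\le{}&\frac{\Delta_0}{\gamma T}+\frac{L_{\nabla\bar\varphi_\delta}D^2}{2}\gamma\\
&+C_{\mathrm{bias}}D\delta+C_{\mathrm{noise}}D .
\end{split}
\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is exactly \cite[Theorem~1]{JDB}. The proof is in Appendix~\ref{app:main}.

\begin{remark}
The proof uses only one property of the algorithm, namely that its iterates lie in $\Lambda$. Thus \eqref{eq:original} also holds for a sequence that stays forever at the point with the largest gap. The inequality is correct, but it does not by itself show that the iterates approach stationarity.
\end{remark}

\begin{remark}
The variant with activation costs $\beta_j r$, $\beta_j\ge0$, suggested in \cite[Remark~1]{JDB}, needs no further argument. The device response becomes $\min\{C_j,\max\{0,\alpha_j(\lambda_i-\beta_j)\}\}$. This still vanishes at $\lambda_i=0$, so Proposition~\ref{prop:response} and Theorem~\ref{thm:main} are unchanged. We make no claim about the different theorem in \cite{JB}, which allows general costs and responses.
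\end{remark}

\section{Tightness Example}
\label{sec:example}

Since our argument ignores the dynamics, one may ask whether a descent analysis could give a much smaller bound. In the worst case it cannot.

\subsection{Setup}

Take $N\ge2$ nodes, each with one device having $\alpha_j=1$ and $C_j=3$. Let $\rho=1/2$, $\Lambda=[1,2]^N$, $\bl_0=\one$, and $c_0>2N+4$. Then $L_R=1$, $D=\sqrt N$, $\Lambda_{\max}=2\sqrt N$, and $R_{\max}=3\sqrt N$, so that
\begin{equation}
\label{eq:scale}
L_R\Mp D=N(c_0+3N+2).
\end{equation}
A large $c_0$ describes a shortage well beyond the available flexibility.

\subsection{Result}

\begin{proposition}
\label{prop:lower}
In this instance, let $c_0$ be sufficiently large in terms of $N$ alone. Then, for all $\gamma,\delta\in(0,1]$ and $k\ge0$,
\begin{equation*}
\mathbb{E}[\Gap(\bl_k)]\ge\tfrac16L_R\Mp D .
\end{equation*}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. On this instance the first bound in \eqref{eq:pointwise} is within a factor of $12$ of the expected gap at every iteration. In particular, no choice of $T$ and $\gamma,\delta\in(0,1]$ makes the left side of \eqref{eq:original} tend to zero. The cause is that the linear oracle over a box sees only the signs of $\widehat{\mathbf{g}}_k$, and each sign is wrong with probability bounded away from zero. The failure of FW methods driven by a single gradient sample is known in other settings; see \cite[Appendix~B]{Hassani}.

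\section{Conclusion}

The Bi-ZOL guarantee of \cite{JDB} follows from a bound on the size of the approximate hypergradient. The resulting estimate is deterministic, holds at every feasible point, and improves the original by a factor of at least $3N$. For $N\ge2$ it is tight up to an absolute constant in the worst case. An expected gap that tends to zero therefore requires further assumptions or a modified algorithm. Mini-batches \cite{Reddi} and averaging across iterations \cite{Zhang} are the standard modifications.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{IEEEproof}
Fix $\bl\in\Lambda$. We bound the three quantities in \eqref{eq:hyper}.

\textbf{The response.} By the first inequality in \eqref{eq:response},
\begin{equation*}
\|\bR(\bl)\|\le L_R\Lambda_{\max}\le L_R\Mp .
\end{equation*}

\textbf{The partial gradient.} By \eqref{eq:v}, the second inequality in \eqref{eq:response}, and $\|\one\|=\sqrt N$,
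\begin{equation*}
\|\bv(\bl)\|\le\Lambda_{\max}+2\rho\sqrt N\,(|c_0|+\sqrt NR_{\max})=\Mp .
\end{equation*}

\textbf{The Jacobian.} The $i$-th component of $\bR_\delta$ is $\mathbb{E}[R_i(\lambda_i+\delta u_i)]$, a function of $\lambda_i$ only. The function $R_i$ is Lipschitz, and $\lambda_i+\delta u_i$ almost surely avoids its finitely many kinks. By dominated convergence, $\bR_\delta$ is differentiable with
\begin{equation}
\label{eq:jac}
\JR(\bl)=\operatorname{diag}\big(\mathbb{E}[R_i'(\lambda_i+\delta u_i)]\big)_{i=1}^N .
\end{equation}
The diagonal entries lie in $[0,L_R]$, so $\|\JR(\bl)\|\le L_R$.

Applying the Cauchy--Schwarz inequality to \eqref{eq:gap}, we obtain
\begin{align*}
\Gap(\bl)&\le D\big(\|\bR(\bl)\|+\|\JR(\bl)\|\,\|\bv(\bl)\|\big)\\
&\le2L_R\Mp D .
\end{align*}
Since $(2\pi)^{1/4}>3/2$, we have $C_{\mathrm{noise}}\ge6NL_R\Mp$. This proves \eqref{eq:pointwise}.

By \eqref{eq:update} and convexity, every $\bl_k$ lies in $\Lambda$. Hence the left side of \eqref{eq:original} is at most $C_{\mathrm{noise}}D$. The other three terms on the right side are nonnegative, and \eqref{eq:original} follows.
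\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

\begin{IEEEproof}
All points within distance $\delta\le1$ of $\Lambda$ lie in $[0,3]^N$, where $\bR$ is the identity map. Hence $\widehat{\mathbf{J}}_k=N\bw\bw^\top$, and \eqref{eq:jac} gives $\JR=I$ on $\Lambda$. For $\bl\in\Lambda$ we also have $\bv(\bl)=\bl-E\one$, where $E=c_0-\one^\top\bl\ge c_0-2N$.

\textbf{The gap.} Here $\hg(\bl)=2\bl-E\one$. Choosing $\bz=2\cdot\one$ in \eqref{eq:gap} gives
\begin{equation}
\label{eq:gaplower}
\Gap(\bl)\ge(c_0-2N-4)\sum_{i=1}^N(2-\lambda_i).
\end{equation}

\textbf{The oracle.} Fix a coordinate $i$. With $E$ evaluated at $\bl_k$,
\begin{equation*}
\widehat g_{k,i}=\lambda_{k,i}+Nw_i(\bw^\top\bl_k)-NE\,w_i(\one^\top\bw).
\end{equation*}
Since $|w_i(\bw^\top\bl_k)|\le2\sqrt N$, we have $\widehat g_{k,i}\ge1$, and hence $z_{k,i}=1$, on the event
\begin{equation}
\label{eq:event}
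w_i(\one^\top\bw)\le-\frac{2\sqrt N}{c_0-2N}.
\end{equation}
As $c_0\to\infty$, the probability of \eqref{eq:event} increases to that of $w_i(\one^\top\bw)<0$. We evaluate this limit by the classical random-hyperplane argument (see \cite{GW}). The angle between the $i$-th coordinate vector and $\one$ is $\theta=\arccos(N^{-1/2})\ge\pi/4$. The projection of $\bw$ onto their span has a uniformly distributed direction, and the two inner products have opposite signs on two arcs of length $\theta$. The limit is therefore $\theta/\pi\ge1/4$. Take $c_0\ge27N+34$ large enough that \eqref{eq:event} has probability at least $1/5$. By symmetry, this condition depends only on $N$.

\textbf{The iterates.} Since $z_{k,i}\le2$ always, we get $\mathbb{E}[2-z_{k,i}]\ge1/5$. By \eqref{eq:update}, the numbers $m_k\coloneqq\mathbb{E}[2-\lambda_{k,i}]$ satisfy
\begin{equation*}
m_0=1,\qquad m_{k+1}\ge(1-\gamma)m_k+\gamma/5 .
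\end{equation*}
Thus $m_k\ge1/5$ for all $k$. Taking expectations in \eqref{eq:gaplower} yields
\begin{equation*}
\mathbb{E}[\Gap(\bl_k)]\ge\frac{N(c_0-2N-4)}{5}\ge\frac{N(c_0+3N+2)}{6},
\end{equation*}
where the last step is equivalent to $c_0\ge27N+34$. The claim follows from \eqref{eq:scale}.
\end{IEEEproof}

\end{document}
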